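# The cost of data-dependent tails in the estimation of multivariate location and scatter

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Robust estimation, location vectors, scatter matrices, asymmetry, masking, high dimension, minimax rate.

*AMS subject classifications:* Primary 62H12; secondary 62F35, 62C20.

## ABSTRACT

Location and shape are to be estimated from $n$ observations in $\mathbb R^m$. Inside the unknown Mahalanobis ellipsoid of radius $r$ the law is normal, apart from elliptically symmetric contamination. Observations falling outside may be moved to any other positions outside, in a way that depends on the whole sample. Suppose that $m$ is large and that the uncontaminated central mass lies in a fixed compact subinterval of $(\frac12,1)$. Then the minimax error, in Mahalanobis norm for location and relative operator norm for shape, and truncated at one, is of order
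$$\min\Big\{1,\ \sqrt{m/n}+\frac{m^4}{n^2g^2}\Big\},\qquad g=\max(\sqrt m,\ r^2-m).$$
In particular, when $r^2$ is a fixed quantile of $\chi^2_m$, uniformly consistent estimation is possible if and only if $n/m^{3/2}\to\infty$.

## 1. INTRODUCTION AND SUMMARY

Collins (1976, 1982) showed that location can be estimated consistently when the error law is symmetric in a central region and unknown beyond it. Wiens and Zheng (1986) extended this to location and scatter, the central region being an ellipsoid determined by the unknown parameters. Their estimating equations, evaluated at the true parameter, give weight zero to every tail observation. This suggests that it should not matter how those observations arise. We ask whether this is so when they may depend on the central observations, as outliers may in the models of Davies and Gather (1993) and Becker and Gather (1999).

The available high-dimensional theory does not decide the question. With a proportion $\epsilon$ of unrestricted outliers, the optimal error is of order $\sqrt{m/n}+\epsilon$, whether they are independent of the other data (Chen, Gao, and Ren 2018) or not (Minasyan and Zhivotovskiy 2023). This gives no consistency at a fixed tail mass. The results of Daskalakis *et al.* (2018) on truncated samples require the region to be known. Canonne *et al.* (2023) found that dependence can raise the necessary sample size polynomially in a testing problem. Blanc and Valiant (2024) showed that, on discretized sample spaces, the increase is never worse than polynomial.

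We determine the minimax rate for a normal centre and large $m$, with no logarithmic gap. The result is stated in Section 2. As an illustration, take an exactly normal sample and allow only the 2.5% of observations beyond the usual $\chi^2$ cutoff to be moved, each remaining beyond it. No estimator of the mean is then uniformly consistent unless $n\gg m^{3/2}$. From there the error decreases as $m^3/n^2$, and it reaches the rate $\sqrt{m/n}$ of clean data only when $n$ is of order $m^{5/3}$. If the scatter is known, or the observations are independent and identically distributed, $n\gg m$ suffices for consistency.

Section 3 constructs an estimator attaining the rate. Like the initial estimator of Wiens and Zheng, it seeks a parameter under which the central observations look spherical. It needs no knowledge of scale, but we do not claim that it can be computed efficiently. Section 4 constructs least favourable tails, by redrawing the scatter matrix from its exact posterior law so as to expel a prescribed set of points from the ellipsoid.

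## 2. THE MODEL AND THE MINIMAX RATE

For $\theta=(\mu,\Sigma)$ put $E_r(\theta)=\{x:(x-\mu)'\Sigma^{-1}(x-\mu)\le r^2\}$. Let $\mathcal U_{\epsilon,r}(\theta)$ consist of the laws of $X$ for which $\Sigma^{-1/2}(X-\mu)$ has density $(1-\epsilon)\phi+\epsilon v$ on the ball of radius $r<\infty$. Here $\phi$ is the standard normal density, and $v\ge0$ is spherically symmetric with mass at most one. Nothing is assumed outside the ball. This is the model of Wiens and Zheng with a normal centre, without their regularity condition (C1).

Let $X_1,\dots,X_n$ be a random sample from such a law. We observe $x_1,\dots,x_n$, where
$$x_i=X_i\ \text{ if } X_i\in E_r(\theta),\qquad x_i\notin E_r(\theta)\ \text{ otherwise.}$$
Any possibly randomized way of choosing such $x_i$, given $\theta$ and the whole sample, is called a *tail rule*.

With $H(r)=P(\chi_m^2\le r^2)$, we assume that the known constants $\epsilon,r$ satisfy, for a fixed $\eta>0$,

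(C) $\quad\frac12+\eta\le(1-\epsilon)H(r)\le1-\eta.$

The value $\frac12$ is the identifiability bound (2.1) of Wiens and Zheng. The second inequality allows a fixed proportion of the data to lie in the tails, and is used only for the lower bound.

Since $\Sigma$ need not be identifiable beyond a scalar factor, the losses of an estimate $(t,V)$ are taken to be
$$L_1=1\wedge|\Sigma^{-1/2}(t-\mu)|,\qquad L_2=1\wedge\log\frac{\lambda_{\max}(\Sigma^{-1}V)}{\lambda_{\min}(\Sigma^{-1}V)}.$$
For any positive linear standardization $\tau$, such as the trace, $L_2$ is equivalent to the truncated relative operator-norm error of $V/\tau(V)$ as an estimate of $\Sigma/\tau(\Sigma)$. Put
$$g=\max(\sqrt m,\ r^2-m),\qquad \rho=\min\Big\{1,\ \sqrt{\frac mn}+\frac{m^4}{n^2g^2}\Big\}.$$

Fix $\alpha\in(0,1)$. Throughout, $c,C,m_0$ denote positive constants depending at most on $\eta$ and $\alpha$. The first two may change from line to line.

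**THEOREM 2.1.** *Assume* (C), *$m\ge m_0$ and $n\ge1$.*

(i) *There is an estimator such that $P(L_1+L_2\le C\rho)\ge1-\alpha$ for every $\theta$, every law in $\mathcal U_{\epsilon,r}(\theta)$ and every tail rule.*

(ii) *For every estimator and each $j=1,2$, there are a $\theta$, a law in $\mathcal U_{\epsilon,r}(\theta)$ with $v=0$, and a tail rule for which $P(L_j\ge c\rho)\ge\frac25$.*

Let $m$ and $n/m$ tend to infinity. By the theorem, uniform consistency is possible exactly when $g\gg m^2/n$, and the rate $\sqrt{m/n}$ is attainable exactly when $g\gtrsim m(m/n)^{3/4}$. If $H(r)$ is fixed, then $g\asymp\sqrt m$, and these conditions become $n\gg m^{3/2}$ and $n\gtrsim m^{5/3}$.

The following comparison shows that the effect on location needs both unknown scatter and dependence.

**PROPOSITION 2.2.** *Assume* (C), *$m\ge m_0$ and $n\ge Cm$. Each of the following bounds is attained by some estimator with probability at least $1-\alpha$, uniformly over the model.*

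(i) *If $\Sigma$ is known, $L_1\le C\sqrt{m/n}$ under every tail rule.*

(ii) *If $x_i=X_i$ for all $i$, and $n\le m^2$, then $L_1+L_2\le C\{(m/n)\log(n/m)\}^{1/2}$.*

## 3. THE ESTIMATOR

### 3.1. Construction.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\|\cdot\|$ for the operator norm. Put
$$\zeta=m/\sqrt n,\qquad R^2=\min(r^2,2m),\qquad h=c_*\max(\sqrt m,\ R^2-m).$$
Here $c_*=c_*(\eta)\le\frac14$ is so small that, for large $m$,
$$(1-\epsilon)P(m/2<\chi^2_m\le R^2-2h)\ge\tfrac12+\tfrac23\eta. \tag{3.1}$$
When $(R^2-m)/\sqrt m$ exceeds a large constant, (3.1) follows from Chebyshev's inequality. Otherwise it follows from the bound $C/\sqrt m$ on the $\chi^2_m$ density.

For a trial value $\theta=(t,V)$ define
$$y_i=V^{-1/2}(x_i-t),\quad q_i=|y_i|^2,\quad z_i=y_iy_i'-\frac{q_i}{m}I_m,\quad I=\{i:q_i\le R^2\}.$$
The *shell* of $\theta$ is $\{i:m/2<q_i\le R^2-2h\}$. Let $\sigma_i$ be the uniform law on the sphere of radius $|y_i|$ about the origin. Call weights $w_i\in[0,1]$ *$\delta$-balanced* for $\theta$ if
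$$\Big|n^{-1}\sum_iw_i\{1(y_i\in\mathcal H)-\sigma_i(\mathcal H)\}\Big|\le\delta\quad\text{for all half-spaces }\mathcal H.$$

Call $\theta$ *plausible* if the following hold, for a constant $K$ to be chosen.

(P1) The shell has at least $(1+\eta)n/2$ members.

(P2) For each $s\le R^2$, the weights $1(q_i\le s)$ are $K\sqrt{m/n}$-balanced, and $\|n^{-1}\sum_{q_i\le s}z_i\|_F\le K\zeta$.

(P3) For all vectors $u$ and matrices $M$,
$$n^{-1}\sum_{I}(u'y_i)^2\le K|u|^2,\qquad n^{-1}\sum_{I}\langle z_i,M\rangle^2\le K(1+\zeta^2)\|M\|_F^2.$$

(P4) For all $J\subset I$,
$$n^{-2}\sum_{i\in J}\Big|\sum_{j\in J,\,j\ne i}\langle z_i,z_j\rangle\Big|\le K(1+\zeta).$$

The estimator $\hat\theta$ is any measurable choice of a plausible value, and is $(0,I_m)$ if there is none.

Comparing two candidates through the observations they share is the resilience argument of Steinhardt, Charikar, and Valiant (2018). Inner-product conditions related to (P4) occur in Canonne *et al.* (2023) and in Duchi, Haque, and Kuditipudi (2025). The Gram matrix of the $z_i$ also governs ellipsoid fitting (Bandeira *et al.* 2023).

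**LEMMA 3.1.** *There is a $K=K(\alpha)$ such that, for $n\ge m\ge m_0$ and under every tail rule, the true parameter is plausible with probability at least $1-\alpha/2$.*

The proof is given in the Appendix.

### 3.2. Comparison of Two Plausible Values.

The arguments of this subsection and the next are deterministic. Assume that $m$ and $n/m$ exceed large constants. Let $\theta$ and $\theta^*$ be plausible, and attach a star to quantities belonging to $\theta^*$. The conditions are invariant under orthogonal maps, so we may suppose that
$$y_i^*=Ay_i+b$$
with $A$ symmetric and positive definite. Put
$$\lambda=m^{-1}\operatorname{tr}A^2,\quad \Delta=A^2-\lambda I_m,\quad d=\|\Delta\|+|b|,\quad J=I\cap I^*,\quad U=I\cup I^*.$$
For a sequence $e$, let $\|e\|_1=n^{-1}\sum_J|e_i|$ and $\|e\|_2^2=n^{-1}\sum_Ue_i^2$. Note the different index sets. Define $e_i(\kappa)=q_i^*-\kappa q_i$, so that
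$$e_i(\lambda)=\langle z_i,\Delta\rangle+2b'Ay_i+|b|^2. \tag{3.2}$$

**LEMMA 3.2.** *The quantities $\|A\|$, $\|A^{-1}\|$ and $|b|$ are at most $C$. Moreover*
$$\|\Delta\|_F\le C(1+\zeta),\qquad \|e(\lambda)\|_2\le C(1+\zeta)\|\Delta\|_F+Cd. \tag{3.3}$$

*Proof.* The two shells share at least $\eta n$ indices. On the shell, the one-dimensional marginals of $\sigma_i$ have densities at most $C$. By (P2), a slab of small constant width therefore contains at most $\eta n/2$ of the shell points $y_i$. Together with (P3), this shows that the covariance matrix of $(y_i)_{i\in J}$ has eigenvalues in $[c,C]$, and that their mean has norm at most $C$. The same holds for $(y_i^*)_{i\in J}$. The first assertion follows, and so does $\|A-\sqrt\lambda I_m\|\le Cd$.

For weights $\omega_i\in[0,1]$ supported on $J$, put
$$Z=n^{-1}\sum\omega_iz_i,\qquad Z^*=n^{-1}\sum\omega_iz_i^*,\qquad s=(nm)^{-1}\sum\omega_iq_i.$$
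By (P3), $n^{-1}\sum\omega_iy_i^*y_i^{*\prime}$ differs from $A(Z+sI_m)A$ by at most $Cd$ in Frobenius norm. Taking traceless parts gives
$$Z^*=s\Delta+\lambda Z+N,\qquad \|N\|_F\le Cd(1+\|Z\|_F). \tag{3.4}$$
With $\omega=1_J$ we have $s\ge\eta/2$, and (P3) bounds $\|Z\|_F$ and $\|Z^*\|_F$ by $C(1+\zeta)$. This proves the bound on $\|\Delta\|_F$.

Finally, (P3) for the unstarred variables extends from $I$ to $U$, with a larger constant. This is clear for linear forms. For quadratic forms it suffices to take $M$ symmetric and traceless. With $M_1=A^{-1}MA^{-1}$,
$$\langle z_i,M\rangle=\langle z_i^*,M_1\rangle+\frac{q_i^*}{m}\operatorname{tr}M_1-2b'M_1y_i^*+b'M_1b,$$
and $|\operatorname{tr}M_1|=|\langle M,A^{-2}-\lambda^{-1}I_m\rangle|\le C(1+\zeta)\|M\|_F$. Thus (P3) for $\theta^*$ bounds the sum over $I^*$. The bound on $\|e(\lambda)\|_2$ now follows from (3.2). ∎

**LEMMA 3.3.** *Let $w$ and $w^*$ be $\delta$-balanced for $\theta$ and $\theta^*$ respectively. Suppose that one of them equals $1$ at $\eta n/2$ or more members of its own shell. Then*
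$$d\le C\Big(\delta+n^{-1}\sum|w_i-w_i^*|\Big).$$

*Proof.* Exchanging $\theta$ and $\theta^*$ changes $d$ by a bounded factor, so assume that the condition holds for $w$. Put $G(x)=n^{-1}\sum w_i\sigma_i\{y:u'y\le x\}$, which does not depend on the unit vector $u$. Define $G^*$ likewise. With $\delta_1=2\delta+n^{-1}\sum|w_i-w_i^*|$,
$$\Big|G\Big(\frac{x-u'b}{|Au|}\Big)-G^*(x)\Big|\le\delta_1\quad\text{for all unit }u.$$
For $x\in\{0,1\}$ the argument of $G$ lies in a fixed bounded interval. On this interval the shell points give $G$ slope at least $c$, since $m$ is large. Hence the argument varies with $u$ by at most $C\delta_1$. Taking $x=0$ gives $|b|\le C\delta_1$. Taking $x=1$ then gives $\|\Delta\|\le C\delta_1$. ∎

Let $f$ equal $1$ up to $R^2-2h$, equal $0$ from $R^2-h$ on, and be linear in between. For $\kappa\in[\lambda/2,2\lambda]$ and $\kappa_0=\min(1,\kappa)$, put
$$w_i=f(\kappa q_i/\kappa_0),\qquad w_i^*=f(q_i^*/\kappa_0). \tag{3.5}$$
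Each is a mixture of the indicators in (P2), and one of them equals $1$ on its whole shell. Both vanish off $U$, and $|w_i-w_i^*|\le C|e_i(\kappa)|/h$.

If $i\in U\setminus J$, one of the two arguments of $f$ exceeds $R^2$. The weights can then differ only if the other argument is below $R^2-h$, which forces $|e_i(\kappa)|\ge\kappa_0h$. Lemma 3.3 therefore yields
$$d\le C\Big\{\sqrt{\frac mn}+\frac{\|e(\kappa)\|_1}{h}+\frac{\|e(\kappa)\|_2^2}{h^2}\Big\}. \tag{3.6}$$

### 3.3. Proof of Theorem 2.1(i).

The losses are bounded, so we may suppose that $\rho$ is below a small constant. Then $m/n$ is small, and so is $\zeta^4/h^2$, since
$$\zeta^4/h^2\le C\{m^4/(n^2g^2)+m^2/n^2\}\le C\rho.$$
By Lemma 3.1 we may take $\theta$ to be the true value and $\theta^*=\hat\theta$. Since $L_1+L_2\le Cd$, it suffices to show that $d\le C\rho$.

*Case I: $\zeta\le1$.* Use (3.5) with $\kappa=\lambda$, and put $\omega_i=\min(w_i,w_i^*)$. By (3.3),
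$$\|w-w^*\|_2\le C(\|\Delta\|_F+d)/h\le C/h.$$
As $h$ is large, $\omega$ has total weight at least $n/4$ on one of the shells. On either shell $q_i\ge cm$, so $s\ge c$ in (3.4). By (P2), (P3) and the Cauchy–Schwarz inequality,
$$\|Z\|_F+\|Z^*\|_F\le C\zeta+C(\|\Delta\|_F+d)/h.$$
Substituting in (3.4) gives $\|\Delta\|_F\le C(\zeta+d)$. Now (3.3) and (3.6) give $d\le C\{\sqrt{m/n}+(\zeta+d)/h\}$. Since $h\ge c\sqrt m$, we obtain $d\le C\sqrt{m/n}$.

*Case II: $\zeta>1$.* Here (3.3) gives only $\|e(\lambda)\|_2\le C\zeta^2$. We use (P4) to do better on $J$.

Take $\omega=1_J$ in (3.4), so that $\|Z\|_F$, $\|Z^*\|_F$ and $\|\Delta\|_F$ are at most $C\zeta$. Put $N_1=AZ^*A-\lambda Z^*$. Then $\operatorname{tr}N_1=\langle\Delta,Z^*\rangle$ and $\|N\|_F+\|N_1\|_F\le Cd\zeta$. Expanding $\langle z_i^*,Z^*\rangle=(Ay_i+b)'Z^*(Ay_i+b)$ and using (3.4),
$$\begin{aligned}\langle z_i^*,Z^*\rangle-\lambda^2\langle z_i,Z\rangle={}&\lambda s\langle z_i,\Delta\rangle+\frac{q_i}{m}\langle\Delta,Z^*\rangle\\&+\langle z_i,\lambda N+N_1\rangle+2b'Z^*Ay_i+b'Z^*b.\end{aligned} \tag{3.7}$$

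Choose
$$\kappa=\lambda-\frac{\langle\Delta,Z^*\rangle}{\lambda sm}.$$
Then $|\kappa-\lambda|\le Cm/n$. Since $q_i\le Cm$ on $U$, we still have $\|e(\kappa)\|_2\le C\zeta^2$. By (3.2) and (P3), the right side of (3.7) equals $\lambda s\,e_i(\kappa)$ plus a remainder whose $\|\cdot\|_1$ norm is at most $Cd\zeta^2$.

On the left side, write $Z$ and $Z^*$ as sums over $j\in J$. By (P4), the terms with $j\ne i$ contribute at most $C\zeta$ in $\|\cdot\|_1$. The two terms with $j=i$ nearly cancel. Since $\|z_i\|_F^2=(1-1/m)q_i^2$, they sum to
$$n^{-1}(1-1/m)(q_i^*+\lambda q_i)\,e_i(\lambda),$$
which has norm at most $C(m/n)\zeta^2$. Hence
$$\|e(\kappa)\|_1\le C\{\zeta+\zeta^2(d+m/n)\},$$
and (3.6) becomes
$$d\le C\Big\{\sqrt{\frac mn}+\frac{\zeta^2}{h}\Big(d+\frac mn\Big)+\frac{\zeta^4}{h^2}\Big\}.$$
Since $\zeta^2/h$ is small, $d\le C\rho$. ∎

### 3.4. Proof of Proposition 2.2.

(i) Consider only trial values with $V=\Sigma$. Then $\Delta=0$, and (3.3) and (3.6) give $d\le C(\sqrt{m/n}+d/h)$.

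(ii) We use sample compression (Ashtiani *et al.* 2020). Set aside a pilot sample of size $n_1=\lceil C_1m\log(n/m)\rceil\le n/2$, with $C_1$ large. Apply the definitions above to the remaining observations. Calling their number $n$ again affects only the constants.

List all functions $Q(x)=\kappa(x-\bar x)'S^{-1}(x-\bar x)$, where $\bar x$ and $S$ are the mean and nonsingular covariance matrix of a subset of the pilot sample, and $\kappa\in\{1/m,2/m,\dots,4\}$. There are at most $4m2^{n_1}$ of them. Put $w_Q=f(Q-h/2)$. Say that $Q$ is *$T$-bounded* for $\theta$ if, in the coordinates of $\theta$, it is $|A_1y+b_1|^2$ with $\|A_1\|,|b_1|\le T$. By Lemma 3.2 there is a constant $T$ such that a function which is 2-bounded for one plausible value is $T$-bounded for all of them.

Accept a pair $(\theta,Q)$ if:

- $\theta$ is plausible and $Q$ is 2-bounded for $\theta$;
- $w_Q=1$ at all but at most $\eta n/4$ members of the shell;
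- $w_Qw_{Q^*}$ is $C\sqrt{n_1/n}$-balanced for $\theta$, for each listed $Q^*$ that is $T$-bounded for $\theta$.

For two accepted pairs, Lemma 3.3 with $w=w^*=w_Qw_{Q^*}$ gives $d\le C\sqrt{n_1/n}$. It remains to show that the true $\theta$ belongs to an accepted pair. Each exceptional probability below can be made a small multiple of $\alpha$.

Work in the true coordinates, and use the pilot points with $m/2<|y|^2\le R^2-2h$. By the covariance inequality quoted in the Appendix, their mean and covariance satisfy
$$|\bar y|+\|S-sI_m\|\le C\sqrt{m/n_1}\quad\text{for some }s\in[\tfrac12,2],$$
outside an exceptional event. Choose $\kappa$ within $1/m$ of $m/\operatorname{tr}S^{-1}$. The resulting $Q$ is 2-bounded. On any sphere with $|y|^2\ge m/2$, the ratio $Q(y)/|y|^2$ has mean $1+O(1/m)$, and it is $C\sqrt{m/n_1}$-Lipschitz in $y/|y|$.

The law of $Q$ is orthogonally invariant. For each fixed such $y$, concentration on the sphere therefore gives
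$$P\big(|Q(y)/|y|^2-1|>h/4m\big)\le2e^{-cn_1/m}\le2m/n.$$
By Markov's inequality, outside a further exceptional event, the $y$ for which this deviation occurs have probability at most $Cm/n$ under the sampling law. At all other points, $w_Q=1$ on the shell and $w_Q=0$ outside the ball of radius $R$. The second requirement follows, since the remaining observations are independent of the pilot sample.

For the third, fix $Q^*$. The points outside the ball contribute at most $Cm/n$ to the expected imbalance. For a reflection $O=I_m-2uu'$ and $y$ uniform on a sphere inside the ball, direct expansion gives $E|Q^*(Oy)-Q^*(y)|\le C$, and likewise for $Q$. Since $\sigma_i(\mathcal H)$ is an average of the indicators of reflections of $\mathcal H$, the points inside contribute at most $C/h\le C\sqrt{m/n}$. Finally, the Vapnik–Chervonenkis and bounded-difference inequalities bound the sampling error by $C\sqrt{n_1/n}$, simultaneously for all $\mathcal H$ and all listed $Q^*$. ∎

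## 4. THE LEAST FAVOURABLE TAILS

We now prove Theorem 2.1(ii).

The bound $c\min(1,\sqrt{m/n})$ is the usual one for normal samples. Put the contamination in a fixed remote region and move no observations. Then apply Fano's lemma to the parameters $(tu,I_m+tuu')$, with $t=c\min(1,\sqrt{m/n})$ and $u$ in a set of $e^{cm}$ nearly orthogonal unit vectors.

It therefore suffices to prove the bound $\delta/4$, where
$$\delta=c_0\min\{1,\ m^4/(n^2g^2)\},$$
under the assumption that $\delta\ge\sqrt{m/n}$. The small constant $c_0=c_0(\eta)$ is chosen last, and no other constant in the construction depends on it. The assumption gives
$$m\le\delta^2n,\qquad n\le m^{5/3},\qquad \Lambda:=\frac{m^2}{n\sqrt\delta}\ge\frac g{\sqrt{c_0}}. \tag{4.1}$$

### 4.1. Two Coupled Samples.

Write a point of $\mathbb R^m$ as $(x_0,a,b)$, with $x_0$ real and $a\in\mathbb R^{p_0}$. Divide the coordinates $b_j$ of $b$ into blocks of sizes
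$$p_\ell=\lfloor2^{-\ell-1}m\rfloor,\qquad 1\le\ell\le\bar\ell=\lceil\log_2\log m\rceil.$$
Thus $p_0=m-1-\sum_{\ell\ge1}p_\ell\ge m/3$.

For a matrix $B$ with rows $\beta_j'$, define normal parameters $\theta_1(B)$ and $\theta_2(B)$ as follows. The coordinates of $a$ and the residuals $b_j-\beta_j'a$ are independent standard normal variables. Independently, $x_0$ is $N(0,1)$ under $\theta_1(B)$ and $N(\delta,(1+\delta)^2)$ under $\theta_2(B)$.

For any $B^1$ and $B^2$, each loss of any estimate is at least $\delta/4$ at one of $\theta_1(B^1)$, $\theta_2(B^2)$. For $L_1$, look at the mean of $x_0$. For $L_2$, look at the ratio of the variance of $x_0$ to that of a coordinate of $a$.

Draw $B^0$ with independent $N(0,n^{-1}I_{p_0})$ rows. Given $B^0$, construct samples $X^\nu=(X_i^\nu)_{i\le n}$ from $\theta_\nu(B^0)$, $\nu=1,2$. For each $i$, couple the two values of $x_0$ maximally. If they agree, use the same $(a,b)$ in both samples. If not, use independent ones.

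Let $D$ be the set of disagreements and $k=|D|$. For small $\delta$, the total variation distance between the two laws of $x_0$ lies between $0.3\delta$ and $0.9\delta$. Hence, with probability tending to one as $m\to\infty$,
$$m\le\delta n/4\le k\le\delta n. \tag{4.2}$$

**LEMMA 4.1.** *There are random matrices $B^1,B^2$ such that, for $\nu=1,2$:*

(i) *$(B^\nu,X^\nu)$ has the same law as $(B^0,X^\nu)$;*

(ii) *with probability at least $0.97$, every $X_i^{3-\nu}$ with $i\in D$ lies outside $E^\nu:=E_r(\theta_\nu(B^\nu))$.*

### 4.2. Proof of Lemma 4.1.

We construct $B^1$; the construction of $B^2$ is symmetric. If (4.2) fails, put $B^1=B^0$.

Let $\Psi=nI_{p_0}+\sum aa'$, the sum being over the sample $X^1$. By the normal posterior formula,
$$\beta_j^0=\hat\beta_j+\Psi^{-1/2}\gamma_j^0,$$
where $\hat\beta_j$ is a function of $X^1$, and the $\gamma_j^0$ are independent standard normal vectors, independent of $X^1$. For $i\in D$, let $a_i$ and $b_{ij}$ be the coordinates of $X_i^2$, and put
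$$\tilde a_i=\Psi^{-1/2}a_i,\qquad \xi_{ij}=b_{ij}-\beta_j^{0\prime}a_i.$$

Let $\mathcal F_0$ be generated by $X^1$ and the $(x_0,a)$ parts of $X^2$. Given $\mathcal F_0$, all the $\gamma_j^0$ and $\xi_{ij}$ are independent and standard normal. Let $\mathcal F_\ell$ be obtained by adjoining those with $j$ in the first $\ell$ blocks.

We replace the $\gamma_j^0$ one block at a time. Each block inflates the residuals of the points in $D$, giving extra weight to those points which fell short in the preceding block.

Put $T_{i0}=|a_i|^2$. Once $T_{i\ell}$ is defined, define the shortfall and the next weight by
$$s_{i\ell}=\big(p_\ell-T_{i\ell}-(\tfrac34)^\ell\sqrt m\big)_+,\qquad \omega_{i,\ell+1}=1+2^\ell s_{i\ell}/\sqrt m.$$
For $j$ in block $\ell\ge1$ put
$$W_\ell=\sum_{i\in D}\omega_{i\ell}^2\tilde a_i\tilde a_i',\qquad \gamma_j^1=-W_\ell^{-1/2}\sum_{i\in D}\omega_{i\ell}\xi_{ij}\tilde a_i,\qquad \beta_j^1=\hat\beta_j+\Psi^{-1/2}\gamma_j^1.$$
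The matrix $W_\ell$ is almost surely invertible, since $k\ge m$.

Fix $i\in D$. Given $\mathcal F_{\ell-1}$, the new residuals
$$b_{ij}-\beta_j^{1\prime}a_i=\xi_{ij}+\tilde a_i'(\gamma_j^0-\gamma_j^1),\qquad j\text{ in block }\ell,$$
are independent centred normal variables with a common variance $\sigma_{i\ell}^2$. Write their sum of squares as $\sigma_{i\ell}^2T_{i\ell}$. This defines an $\mathcal F_\ell$-measurable variable $T_{i\ell}\sim\chi^2_{p_\ell}$, and completes the recursion.

Given $\mathcal F_{\ell-1}$, the $\gamma_j^1$ of block $\ell$ are independent standard normal vectors. All the $\gamma^1_j$ are therefore independent and standard normal given $\mathcal F_0$. This proves (i).

For (ii), the covariance of the new residual with $\xi_{ij}$ gives, by the Cauchy–Schwarz and Jensen inequalities,
$$\sigma_{i\ell}-1\ge\omega_{i\ell}\,\tilde a_i'W_\ell^{-1/2}\tilde a_i\ge\frac{\omega_{i\ell}|\tilde a_i|^3}{(\tilde a_i'W_\ell\tilde a_i)^{1/2}}. \tag{4.3}$$

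We claim that, with probability at least $0.97$, (4.2) holds together with the following, for all $i\in D$ and all $\ell$:

(a) $p_\ell-T_{i\ell}\le4\sqrt{p_\ell\log m}$;

(b) $\sum_{i\in D}\omega_{i\ell}^4\le Ck$;

(c) $cm/n\le|\tilde a_i|^2\le2m/n$ and $\sum_{l\in D,\,l\ne i}(\tilde a_i'\tilde a_l)^4\le Ckm^2/n^4$.

Assertion (a) follows from $P(p-\chi_p^2>t)\le e^{-t^2/4p}$ and a union bound.

Since $p_\ell\le2^{-\ell}m$, the same inequality gives
$$P(s_{i\ell}>t)\le\exp\{-\tfrac14(\tfrac98)^\ell-t^2/4m\}.$$
Hence $\sum_\ell E(\omega_{i\ell}-1)^4\le C$, and (b) follows from Markov's inequality.

For (c), with probability tending to one we have $nI_{p_0}\le\Psi\le CnI_{p_0}$ and $m/4\le|a_i|^2\le2m$ for all $i$. Given $\Psi$ and such an $a_i$, the variables $\tilde a_i'\tilde a_l$ are independent centred normals with variance at most $2m/n^2$. A sum of $k$ fourth powers of independent standard normals exceeds $4k$ with probability $O(k^{-2})$. A union bound over $i$ completes the claim.

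On this event, (b), (c) and the Cauchy–Schwarz inequality give
$$\tilde a_i'W_\ell\tilde a_i\le C(\omega_{i\ell}^2m^2+km)/n^2.$$
By (a), $T_{i\ell}\ge p_\ell/2$. It follows from (4.3) and $k\le\delta n$ that, for an absolute constant $c_1$,
$$(\sigma_{i\ell}^2-1)T_{i\ell}\ge c_12^{-\ell}\min\{m^{3/2}n^{-1/2},\ \omega_{i\ell}\Lambda\}.$$
By (4.1), $m^{3/2}n^{-1/2}\ge\max(\Lambda,m^{2/3})$ and $\Lambda/\sqrt m\ge c_0^{-1/2}$. Also $2^\ell\le2\log m$. The right side is therefore at least
$$c_12^{-\ell-1}\Lambda+\min\Big\{\frac{c_1m^{2/3}}{4\log m},\ \frac{c_1s_{i,\ell-1}}{2\sqrt{c_0}}\Big\}\ \ge\ c_12^{-\ell-1}\Lambda+s_{i,\ell-1}.$$
The last step holds for small $c_0$ and large $m$, because $s_{i,\ell-1}\le4\sqrt{m\log m}$ by (a).

Thus every shortfall but the last is recovered in the following block. The last satisfies $s_{i\bar\ell}\le4\sqrt m$, by (a) and $p_{\bar\ell}\le m/\log m$. The squared Mahalanobis distance of $X_i^2$ under $\theta_1(B^1)$ is consequently at least
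$$\sum_{\ell\ge0}T_{i\ell}+\sum_{\ell\ge1}(\sigma_{i\ell}^2-1)T_{i\ell}\ \ge\ m-1-8\sqrt m+c_1\Lambda/4.$$
For small $c_0$ this exceeds $m+g\ge r^2$. ∎

### 4.3. Completion of the Proof.

Mark each index independently with probability $\epsilon$, using the same marks in both samples. Marked indices represent contamination placed outside the ellipsoid. Let $S^\nu$ be the set of unmarked points of $X^\nu$ lying in $E^\nu$, and put $S=S^1\cup S^2$. On the events of Lemma 4.1(ii),
$$S\cap E^1=S^1,\qquad S\cap E^2=S^2. \tag{4.4}$$

We check that $S$ has at most $n$ points. We have $|S|\le|S^1|+k+k'$, where $k'$ counts the $i\notin D$ with $X_i^1\in E^2\setminus E^1$. By (C), $|S^1|\le(1-\eta/2)n$ with probability tending to one.

To bound $k'$, let $q_i^\nu$ be the squared distance of $X_i^\nu=(x_0,a,b)$ under $\theta_\nu(B^\nu)$. Given $X^\nu$, it has the same law as the squared distance under $\theta_\nu(B^0)$. The common conditional variance is at most
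$$4\frac{|a|^2}{n}\sum_j(b_j-\hat\beta_j'a)^2+2m\frac{|a|^4}{n^2}.$$
Each $b_j-\hat\beta_j'a$ is the conditional mean, given $X^\nu$, of a standard normal residual independent of $a$. So the display has expectation at most $Cm^2/n\le C\delta^2m$. For $i\notin D$, the two distances computed with $B^0$ differ only through $x_0$. Hence
$$E\{|q_i^1-q_i^2|\,1(i\notin D)\}\le C(1+\delta\sqrt m).$$
Since $q_i^1\sim\chi_m^2$ has density at most $C/\sqrt m$,
$$\frac{Ek'}{n}\le C\inf_{t>0}\Big(\frac t{\sqrt m}+\frac{1+\delta\sqrt m}{t}\Big)\le C(\delta+m^{-1/2})^{1/2}.$$
For small $c_0$ and large $m$, it follows that (4.4) and $|S|\le n$ hold together on an event $\mathcal G$ of probability at least $0.9$.

On $\mathcal G$, complete $S$ to $n$ points by adding points outside $E^1\cup E^2$, and put them in uniformly random order. Use this sequence as the data under both hypotheses. Off $\mathcal G$, form the data under hypothesis $\nu$ in the same way from $S^\nu$.

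Given $B^\nu$, the data under hypothesis $\nu$ are exchangeable. By Lemma 4.1(i), their points in $E^\nu$ are distributed as those of a random sample from a law in $\mathcal U_{\epsilon,r}(\theta_\nu(B^\nu))$ with $v=0$. Replacing the other points by independent draws from the tail of that law gives such a random sample. The conditional law of the data, given this sample and $B^\nu$, is then a tail rule.

On $\mathcal G$ an estimator sees the same data under both hypotheses, and so has loss at least $\delta/4$ under one of them. For some $\nu$, and hence for some value of $B^\nu$, this happens with probability at least $0.45$. ∎

REMARKS.

(1) On the events of Lemma 4.1(ii), the pooled set $X^1\cup X^2$ is, under either hypothesis, a complete normal sample together with $k$ points outside the ellipsoid. The lower bound thus also applies when $\lfloor\delta n\rfloor$ outliers are added and nothing is removed, as in Davies and Gather (1993).

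(2) The bound for $L_2$ holds even when $\mu$ is known. Take $x_0\sim N(0,(1+\delta)^2)$ under the second hypothesis, and $\mu=0$ in the application of Fano's lemma.

## 5. APPENDIX: PROOF OF LEMMA 3.1

The standard inequalities named in this paper may be found in Boucheron, Lugosi, and Massart (2013). Each exceptional probability below can be made a small multiple of $\alpha$ by enlarging $K$ and $m_0$.

At the true parameter, (P1)–(P4) involve only observations which no tail rule can alter. Condition (P1) follows from (3.1) and Chebyshev's inequality.

Now condition on $I$ and $(q_i)_{i\in I}$. The $y_i$, $i\in I$, are then independent and uniform on spheres with $q_i\le2m$. Thus $Ez_i=0$ and $\|z_i\|_F\le2m$. The subexponential norms of $u'y_i$ and $\langle z_i,M\rangle$ are at most $C|u|$ and $C\|M\|_F$. To see this, start from the same bounds for linear and traceless quadratic forms in a standard normal vector, condition on its direction, and apply Jensen's inequality.

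*Condition (P2).* Order $I$ by increasing $q_i$. The partial sums have independent centred increments, so their norms are submartingales; for the first sum, the norm is the supremum over half-spaces. The complete sums have expected norms at most $C\sqrt{mn}$, by the Vapnik–Chervonenkis inequality, and $2m\sqrt n$ respectively. Doob's maximal inequality gives (P2).

*Condition (P3).* We use Theorem 1 of Adamczak *et al.* (2011), in the following form. Let $\xi_1,\dots,\xi_N$ be independent vectors in $\mathbb R^p$, with $N\ge p$ and $|\xi_i|\le2\sqrt p$. Suppose that their one-dimensional marginals have subexponential norms at most $C$. Then, with probability at least $1-2e^{-c\sqrt p}$,
$$\Big\|\sum_i(\xi_i\xi_i'-E\xi_i\xi_i')\Big\|\le C\sqrt{Np}.$$
Apply this to the $y_i$ with $p=m$ and $N=n$, and to the $z_i$ with $p=m^2$ and $N=\max(n,m^2)$, adding zero vectors as needed.

*Condition (P4).* Let $I_1\subset I$, and let $\mathcal M$ be a fixed bounded set of matrices with $\mathcal M=-\mathcal M$. With independent random signs $\varepsilon_i$, symmetrization and contraction give
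$$E\sup_{M\in\mathcal M}\sum_{I_1}|\langle z_i,M\rangle|\le Cn\sup_{M\in\mathcal M}\|M\|_F+4E\sup_{M\in\mathcal M}\Big\langle\sum_{I_1}\varepsilon_iz_i,M\Big\rangle. \tag{5.1}$$
Taking $\mathcal M$ to be the unit ball shows that
$$E\max_{|t_j|\le1}\Big\|\sum_It_jz_j\Big\|_F\le Cn(1+\zeta). \tag{5.2}$$

For every $J$, the double sum in (P4) is at most
$$\Gamma=\max_{|s_i|,|t_j|\le1}\sum_{i\ne j}s_it_j\langle z_i,z_j\rangle.$$
Assign each index at random to $I_1$ or $I_2$. A given ordered pair of distinct indices falls in $I_1\times I_2$ with probability $\frac14$. Hence $E\Gamma$ is at most four times the largest value, over partitions, of
$$E\sup_{M\in\mathcal M}\sum_{I_1}|\langle z_i,M\rangle|,\qquad \mathcal M=\Big\{\sum_{I_2}t_jz_j:|t_j|\le1\Big\}.$$
Apply (5.1) conditionally on $(z_j)_{j\in I_2}$. By (5.2), the first term has expectation at most $Cn^2(1+\zeta)$. The second has expectation
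$$4\sum_{j\in I_2}E\Big|\Big\langle\sum_{I_1}\varepsilon_iz_i,z_j\Big\rangle\Big|\le Cn\cdot m\sqrt n=Cn^2\zeta.$$
Markov's inequality gives (P4). ∎
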